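\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\asc}{\ensuremath{\mathsf{ASC}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\GRD}{\mathit{GRD}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sC}{\mathsf{C}}
\allowdisplaybreaks

\title{Tight Bounds on the Greedy Approximation Ratio\\ for Adaptive Submodular Cover with Bounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harris and Nagarajan showed that the greedy policy for adaptive-submodular cover can violate the approximation bound $1+\ln Q$ when the goal value is $Q=1$. Their items have unit cost, except for one expensive ``dummy''. We show that unequal costs are necessary, and study how the gap depends on them. For $Q=1$ and item costs at most $\lambda$ times the optimum, we find the exact greedy ratio $\rho(\lambda)$, and show that beating it is NP-hard for every $\lambda>1$. It satisfies $\rho(1)=1$ and $\rho(\lambda)=e-(2\pi^2e+o(1))/\ln^2\lambda$. For general $Q$ and costs in $[1,\kappa]$, the bound $1+\ln Q$ is true if $\kappa=1$ or $\kappa\le\frac e2\ln Q$. For real-valued utilities it can fail with $\kappa=O(\ln Q\ln\ln Q)$. When $\kappa=o(\ln Q)$, the greedy ratio is $\ln Q-\ln\ln Q+\ln(2\kappa)+o(1)$.
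\end{abstract}

\section{Introduction}
In adaptive-submodular cover, a policy pays to observe correlated random items until their utility reaches a goal value $Q$. Golovin and Krause~\cite{GK11} claimed that the greedy policy is a $(1+\ln Q)$-approximation. Harris and Nagarajan~\cite{HN24} refuted this with instances that have $Q=1$ and ratio $1.3$. Those instances contain one item of non-unit cost, added so that the goal can always be reached. We show that the cost of this item controls how large the gap can be. We construct the worst instances for $Q=1$ under every bound on this cost relative to the optimum, and we prove that no counterexample with unit costs exists for any $Q$.

\subsection{Problem Definition}
We use the formulation of \cite{ACN22,HN24}.

\paragraph{Random items.} There is a finite set $E$ of items. Item $a$ has a cost $c_a>0$ and a random outcome $\Phi_a$ in a finite set. The joint distribution of $\Phi=\langle\Phi_a:a\in E\rangle$ is known. A \emph{partial realization} $\psi$ specifies the outcomes of a subset $\dom(\psi)\subseteq E$. We write $\psi\preccurlyeq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered, and conditioning on $\psi$ means conditioning on $\psi\preccurlyeq\Phi$.

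\paragraph{Utility function.} A function $f$ gives each partial realization a value in $[0,Q]$, where $Q\ge1$ and $f(\emptyset)=0$. The \emph{residual} at $\psi$ is $R(\psi)=Q-f(\psi)$. The marginal benefit of $a\notin\dom(\psi)$ is
\[\Delta(a|\psi)=\E\left[f(\psi\cup(a,\Phi_a))-f(\psi)\mid\psi\right].\]
We assume that $f$ is
\begin{itemize}
\item \emph{monotone}: $f(\psi)\le f(\psi')$ whenever $\psi\preccurlyeq\psi'$;
\item \emph{coverable}: $f(\psi)=Q$ whenever $\dom(\psi)=E$;
\item \emph{adaptive submodular}: $\Delta(a|\psi)\ge\Delta(a|\psi')$ whenever $\psi\preccurlyeq\psi'$ and $a\notin\dom(\psi')$.
\end{itemize}
We also assume that every nonzero residual is at least $1$. This is the normalization $\eta=1$ of \cite{GK17,ACN22}. It holds for every integer-valued $f$, and for $Q=1$ it says that $f$ is $\{0,1\}$-valued.

\paragraph{Min-cost adaptive-submodular cover (\asc).} A policy selects items one at a time, based on the outcomes seen so far, until the residual is zero. We write $\sigma$ for a policy of minimum expected cost, $\OPT$ for this expected cost, and $c_{\max}=\max_a c_a$.

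\subsection{Adaptive Greedy Policy}
When $R(\psi)>0$, the greedy policy selects an item $a$ that maximizes $\Delta(a|\psi)/c_a$. Its expected cost is denoted $\GRD$. The \emph{greedy ratio} of a class of instances is the supremum of $\GRD/\OPT$ over the class and over all ways of breaking ties.

\subsection{Prior Results on the Greedy Policy}
The ratio is at most $1+\ln Q$ for set cover~\cite{Joh74,Chv79}, for deterministic submodular cover~\cite{Wol82}, and for independent items~\cite{HKP21}. For unit-cost set cover it is $\ln Q-\ln\ln Q+\Theta(1)$~\cite{Sla97}.

With correlations, the proof of the bound $1+\ln Q$ in \cite{GK11} has an error~\cite{NS17}. The replacement bound $(1+\ln Q)^2$ of \cite{GK17} is also refuted by \cite{HN24}. The best general upper bound that we know of is $4(1+\ln Q)$~\cite{ACN22}. For unit costs, Esfandiari, Karbasi and Mirrokni~\cite{EKM21} proved $\GRD\le(\OPT+1)\ln(|E|\,Q)+1$. Neither bound decides whether the original claim holds for unit costs.

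The ratio $1.3$ in \cite{HN24} comes from a computer search over the following class, which we call the \emph{HN family}. There are independent Bernoulli variables, each equal to $0$ with the same probability $p$. Every item but one costs $1$, and its outcome is the OR of some of the variables. The remaining item, the dummy, costs $1/(1-p)$ and always has outcome $1$. The goal is to observe a $1$.

\subsection{Our Results}
For $0<\beta<e$ and $\lambda\ge1$, define
\[L(\beta)=\int_0^\infty\frac{\beta\,dv}{e^v-\beta v},\qquad \rho(\lambda)=\inf_{0<\beta<e}\left(\beta+\lambda e^{-L(\beta)}\right).\]

\begin{theorem}\label{thm:curve}
For every $\lambda\ge1$, the greedy ratio of instances with $Q=1$ and $c_{\max}\le\lambda\cdot\OPT$ is exactly $\rho(\lambda)$. For $\lambda>1$, it is NP-hard to approximate $\OPT$ on these instances within any constant factor smaller than $\rho(\lambda)$. Moreover, $\rho(1)=1$, and $\rho(\lambda)=e-(2\pi^2e+o(1))/\ln^2\lambda$ as $\lambda\to\infty$.
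\end{theorem}

The next result says how far the search in \cite{HN24} can be taken.

\begin{theorem}\label{thm:family}
The greedy ratio of the HN family, restricted to ORs of at most $k$ variables, exceeds $1.32$ for $k=3$. As $k\to\infty$, it equals $e-(2\pi^2e+o(1))/\ln^2k$.
\end{theorem}

For general $Q$, we determine the spread of costs that a counterexample needs, up to a factor $O(\ln\ln Q)$.

\begin{theorem}\label{thm:spread}
Consider instances whose costs lie in $[1,\kappa]$.
\begin{enumerate}
\item[(a)] Every such instance has $\GRD\le\OPT\cdot(1+\ln(\kappa Q/\OPT))$. If $\kappa=1$ or $\kappa\le\frac e2\ln Q$, then $\GRD\le(1+\ln Q)\cdot\OPT$.
\item[(b)] For every $Q\ge1$ there is an instance, with real-valued $f$, where $\GRD>(1+\ln Q)\cdot\OPT$. All its items but one have unit cost, and $\kappa=O(\ln Q\ln\ln Q)$ as $Q\to\infty$.
\end{enumerate}
\end{theorem}

So the bound claimed in \cite{GK11} is true for unit-cost \asc. We do not claim part (b) for integer-valued $f$ when $Q>1$. For smaller spreads, we find the ratio up to an additive $o(1)$.

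\begin{theorem}\label{thm:small}
Let $Q\to\infty$ through the integers, and let $1\le\kappa=o(\ln Q)$. The greedy ratio of instances with goal value $Q$ and costs in $[1,\kappa]$ is
\[\ln Q-\ln\ln Q+\ln(2\kappa)+o(1).\]
The lower bound holds even with integer-valued $f$ and independent items.
\end{theorem}

In this range, therefore, correlation adds only $o(1)$ to the worst-case ratio.

Section~\ref{sec:hard} gives the hard instances and Section~\ref{sec:upper} the upper bounds. Several ingredients come from earlier work. Making greedy take rows when it should take columns is the classical device for set cover~\cite{Joh74,Sla97}, which we apply to the OR items of \cite{HN24}. The hardness proof uses scaled copies of Feige's set systems~\cite{Fei98}, as in \cite{FLT04}. Stopping greedy at a threshold and then running the optimal policy follows \cite{EKM21}, and Lemma~\ref{lem:replay} is a form of the standard comparison in \cite{GK11,EKM21,ACN22}.

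\section{Hard Instances for Greedy}\label{sec:hard}

\subsection{Diagram Instances}
Fix $p\in(0,1)$, integers $1\le m<k$, and integers $n_{m+1}\ge\dots\ge n_k\ge0$ such that $j$ divides $n_j$. Put $n_1=\dots=n_m=n_{m+1}$. Arrange independent Bernoulli variables in $k$ left-aligned rows, with $n_j$ variables in row $j$. Each variable is $0$ with probability $p$. The items are as follows.
\begin{itemize}
\item Each \emph{column} is a unit-cost item, whose outcome is the OR of its variables.
\item Each row $j>m$ is split into \emph{blocks} of $j$ variables. Each block is a unit-cost item, whose outcome is the OR of its variables.
\item The dummy $d$ always has outcome $1$. Its cost is $c_d=1/(1-p^m)=c_{\max}$.
\end{itemize}
The utility is $1$ if some observed outcome is $1$, and $0$ otherwise. For $m=1$ these instances are in the HN family. The four-item instance of \cite{HN24} is the case $m=1$, $k=n_2=2$.

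\paragraph{Adaptive submodularity.} The utility is monotone, and it is coverable because of $d$. Once a $1$ has been observed, all marginal benefits are zero. Otherwise, the observations say exactly that the variables of the selected items are $0$. An OR item with $j$ unobserved variables then has benefit $1-p^j$, which can only decrease as more items are selected. The dummy has benefit $1$. The same argument applies when the variables have different probabilities.

\medskip
To compute costs, fix reals $\delta_{m+1}\ge\delta_{m+2}\ge\cdots$ with $\delta_j=0$ for $j>k$. Take $p=e^{-1/N}$ and $n_j=k!\lfloor N\delta_j/k!\rfloor$, and let $N\to\infty$. For $j\ge m$, put
\[x_j=\sum_{i>j}\delta_i,\qquad y_j=x_j+j\delta_{j+1}.\]
Selecting $n$ disjoint ORs of $j$ variables each, until a $1$ appears, costs $(1-p^{jn})/(1-p^j)$ in expectation. Also, $N(1-p^j)\to j$.

\paragraph{The optimal policy.} We bound $\OPT$ by selecting the columns from tallest to shortest, and then $d$. The columns of height greater than $j$ contain $Ny_j+O(1)$ variables. Hence $\OPT/N\le\sC+o(1)$, where
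\begin{equation}\label{eq:C}
\sC=\sum_{j>m}\frac{e^{-y_j}-e^{-y_{j-1}}}{j}+\frac{e^{-y_m}}m=\sum_{j\ge m}\frac{e^{-y_j}}{j(j+1)}.
\end{equation}

\paragraph{The greedy policy.} Suppose that all rows of index greater than $j$ are known to be zero, where $j\ge m$. Every item then has benefit at most $1-p^j$ per unit cost. This value is attained by each unselected block of row $j$ if $j>m$, and by $d$ if $j=m$. So greedy may select the blocks of rows $k,k-1,\dots,m+1$ in turn, and then $d$. Hence $\GRD/N\to\sG$, where
\begin{equation}\label{eq:G}
\sG=\sum_{j>m}\frac{e^{-x_j}-e^{-x_{j-1}}}{j}+\frac{e^{-x_m}}m=\sum_{j\ge m}\frac{e^{-x_j}}{j(j+1)}.
\end{equation}
For example, $m=1$, $k=3$, $\delta_2=\ln\frac52$ and $\delta_3=\ln\frac53$ give $\sG/\sC=415/313>1.32$. This proves the first claim of Theorem~\ref{thm:family}.

\subsection{Choosing the Row Lengths}\label{sec:shape}
Fix $0<\beta<e$. Let
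\[h(v)=e^v-\beta v,\qquad S(v)=\exp\int_0^v\frac{\beta\,dw}{h(w)},\qquad D=e^{L(\beta)}.\]
Since $v\le e^{v-1}$, we have $h(v)\ge(1-\beta/e)e^v>0$. So $S$ increases from $1$ to $D$ on $[0,\infty)$. Let $u(s)$ be its inverse on $[1,D)$, and set $u(s)=0$ for $0<s<1$. Define
\[x(s)=\int_0^s\frac{u(r)}r\,dr,\qquad y(s)=x(s)+u(s),\qquad A=\int_0^De^{-y(s)}\,ds.\]

\begin{lemma}\label{lem:shape}
The following hold.
\begin{enumerate}
\item[(i)] $\int_0^De^{-x(s)}\,ds=1+\beta A$.
\item[(ii)] $L$ increases continuously from $0$ to $\infty$ on $(0,e)$, and $e-\beta\sim2\pi^2e/L(\beta)^2$ as $\beta\to e$.
\item[(iii)] As $\beta$ varies, $D/A$ takes every value in $(1,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have
\[\ln S(v)-x(S(v))=\int_0^v\frac{\beta(1-w)}{h(w)}\,dw=v-\ln h(v).\]
Substituting $s=S(v)$ on $[1,D)$ therefore gives
\[\int_0^De^{-x(s)}\,ds=1+\beta\int_0^\infty\frac{e^v\,dv}{h(v)^2},\qquad A=1+\beta\int_0^\infty\frac{dv}{h(v)^2}.\]
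Since $\int_0^\infty(e^v-\beta)h(v)^{-2}\,dv=1/h(0)=1$, we get $\int_0^\infty e^vh(v)^{-2}\,dv=A$.

(ii) Continuity, monotonicity and $L(0^+)=0$ are clear. Writing $\beta=e(1-\epsilon)$,
\[L(\beta)=\int_0^\infty\frac{(1-\epsilon)\,dv}{e^{v-1}-v+\epsilon v}.\]
For small fixed $\zeta>0$, the range $|v-1|>\zeta$ contributes a bounded amount as $\epsilon\to0$. On the remaining range, the denominator is $(1+O(\zeta))\left(\frac12(v-1)^2+\epsilon\right)$. Letting $\epsilon\to0$ and then $\zeta\to0$ gives $L(\beta)\sim\pi\sqrt{2/\epsilon}$.

(iii) The ratio $D/A$ is continuous in $\beta$. It tends to $1$ as $\beta\to0$, because $1\le A\le D$. As $\beta\to e$, we have $A\le1+L/\epsilon=O(L^3)$, so $D/A\to\infty$.
\end{proof}

Given $m\ge1$, we set $k=\lceil Dm\rceil$ and $s_j=Dm/j$. The row lengths are
\[\delta_j=u(s_j)/j\qquad\text{for } j>m.\]
This sequence is nonincreasing, and it vanishes for $j\ge k$.

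\begin{lemma}\label{lem:grid}
With $\gamma=1+2/m$, we have $Dm\cdot\sG\ge(1+\beta A)/\gamma$ and $Dm\cdot\sC\le\gamma A$.
\end{lemma}
\begin{proof}
The function $u$ is nondecreasing, and $\ln(s_i/s_{i+1})\le1/i\le\ln(s_{i-1}/s_i)$. So
\[x(s_i)-x(s_{i+1})\le\delta_i\le x(s_{i-1})-x(s_i).\]
Summing over $i>j$ gives $x(s_{j+1})\le x_j\le x(s_j)$. It follows that $y_j=x_{j+1}+u(s_{j+1})\ge y(s_{j+2})$.

The interval $[s_{j+1},s_j]$ has length $Dm/(j(j+1))$, and each point $s$ in it satisfies $s_j\le\gamma s$ and $s_{j+2}\ge s/\gamma$. By \eqref{eq:C} and \eqref{eq:G},
\[Dm\cdot\sG\ge\int_0^{D/\gamma}e^{-x(\gamma s)}\,ds=\frac{1+\beta A}\gamma,\qquad Dm\cdot\sC\le\int_0^De^{-y(s/\gamma)}\,ds\le\gamma A.\qedhere\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:curve} and \ref{thm:family}}
In Section~\ref{sec:one} we show that every instance with $Q=1$ satisfies
\begin{equation}\label{eq:upper}
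\GRD\le\beta\cdot\OPT+e^{-L(\beta)}c_{\max}\qquad\text{for all }0<\beta<e.
\end{equation}

\paragraph{The exact ratio.} By \eqref{eq:upper}, the greedy ratio in Theorem~\ref{thm:curve} is at most $\rho(\lambda)$. Letting $\beta\to0$ gives $\rho(1)\le1$, so a one-item instance settles the case $\lambda=1$.

Now let $1<\lambda'<\lambda$, and choose $\beta$ with $D/A=\lambda'$. Take the instances of Lemma~\ref{lem:grid}, with costs rescaled so that $c_d=D$. As $N\to\infty$ and then $m\to\infty$,
\[\GRD\ge1+\beta A-o(1),\qquad\OPT\le A+o(1).\]
By \eqref{eq:upper}, we also have $\OPT\ge(\GRD-1)/\beta\ge A-o(1)$. So $c_{\max}/\OPT\to\lambda'$, and the instances eventually satisfy $c_{\max}\le\lambda\cdot\OPT$. In the limit, their ratio is at least
\[\beta+1/A=\beta+\lambda'e^{-L(\beta)}\ge\rho(\lambda)-(\lambda-\lambda').\]
Letting $\lambda'\to\lambda$ shows that the greedy ratio is $\rho(\lambda)$.

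For the asymptotic formula we use Lemma~\ref{lem:shape}(ii). Choosing $L(\beta)=\ln\lambda+3\ln\ln\lambda$ gives $\rho(\lambda)\le e-(2\pi^2e+o(1))/\ln^2\lambda$. Conversely, if $L(\beta)\le\ln\lambda-1$ then $\lambda e^{-L(\beta)}\ge e$. Otherwise, $\beta\ge e-(2\pi^2e+o(1))/\ln^2\lambda$.

\paragraph{The HN family.} If all ORs have at most $k$ variables, no item has benefit more than $1-p^k$ per unit cost. So $\OPT\ge1/(1-p^k)\ge c_{\max}/k$ by Lemma~\ref{lem:replay}, and the greedy ratio is at most $\rho(k)$.

For the lower bound, let $k$ be large, put $m=\lceil\ln^3k\rceil$, and choose $\beta$ with $D=k/m$. Lemmas~\ref{lem:shape} and~\ref{lem:grid} give
\[\sG/\sC\ge\beta/\gamma^2=e-(2\pi^2e+o(1))/\ln^2k.\]
To put the instance in the HN family, replace $d$ by many disjoint unit-cost ORs of $m$ new variables each, together with a dummy of cost $1/(1-p)$. Both policies can select the new ORs at the point where they selected $d$, and these are valid greedy choices. As the number of new ORs grows, the expected cost from that point tends to $1/(1-p^m)$, the cost of $d$. This proves Theorem~\ref{thm:family}.

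\paragraph{Hardness of approximation.} We use the following form of Feige's theorem~\cite{Fei98}, from \cite{FLT04}. For all $c_0,\epsilon>0$, given a set system on a ground set $U$ and an integer $t$, it is NP-hard to distinguish between two cases.
\begin{itemize}
\item \emph{Yes}: some $t$ sets cover $U$.
\item \emph{No}: for all $i\le c_0t$, any $i$ sets cover at most a fraction $1-(1-1/t)^i+\epsilon$ of $U$.
\end{itemize}
Instances with bounded $t$ can be decided by enumeration. So, after taking $c_0$ large and renaming $\epsilon$, we may assume that $t\ge1/\epsilon$ and that, in the No case, any $\tau t$ sets cover at most a fraction $1-e^{-\tau}+\epsilon$, for every $\tau\ge0$.

Fix $\lambda'$, $\beta$, $m$ and the $\delta_j$ as in the proof of the exact ratio, and put $\ell_j=\delta_j-\delta_{j+1}$. Constants in $O(\cdot)$ may depend on these parameters. For each $j>m$ with $\ell_j>0$, make a copy of the set system. Each element becomes an independent variable that is $0$ with probability $e^{-j\ell_j/|U|}$. Each set becomes an OR item of cost $\ell_j/t$. Add a dummy of cost $1/m$, which is the largest cost when $\epsilon$ is small. The utility is as before. Rounding the data to rationals with polynomially many bits changes the cost of every policy by a factor $1+O(\epsilon)$, which we ignore.

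Define the \emph{mass} of a set of OR items as $-\ln\Pr[\text{all their outcomes are }0]$. Copy $j$ has total mass $j\ell_j$, and $\sum_{i>j}i\ell_i=y_j$.

In the Yes case, process the copies in decreasing order of $j$, and then select the dummy. In each copy, select the $t$ covering sets in greedy order, so that the first $i$ of them cover at least a fraction $i/t$. Copy $j$ contributes at most
\[e^{-y_j}\,\frac{\ell_j}t\sum_{i=0}^{t-1}e^{-ij\ell_j/t}=(1+O(\epsilon))\,\frac{e^{-y_j}-e^{-y_{j-1}}}j\]
to the expected cost. Hence $\OPT\le(1+O(\epsilon))\,\sC$.

In the No case, consider a selection of $\tau_it$ items from each copy $i$. It has cost $v=\sum_i\ell_i\tau_i$ and mass at most $\sum_ii\ell_i(1-e^{-\tau_i})+\epsilon y_m$. Fix $j\ge m$. The quantity $i(1-e^{-\tau})-j\tau$ is at most $0$ if $i\le j$. If $i>j$, it is at most
\[i-j-j\ln(i/j)\le\sum_{r=j+1}^i(1-j/r).\]
Multiply by $\ell_i$ and sum over $i$. With $v_j=\sum_{r>j}\delta_r/r$, we find that the mass is at most $x_j+j(v-v_j)+\epsilon y_m$. So it is at most $F(v)+\epsilon y_m$, where $F$ is the continuous function equal to $x_j+j(v-v_j)$ on $[v_j,v_{j-1}]$ for $j>m$, and to $x_m+m(v-v_m)$ on $[v_m,\infty)$. All slopes of $F$ are at least $m$. A policy that turns to the dummy after spending $V$ therefore costs at least
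\[e^{-\epsilon y_m}\left(\int_0^Ve^{-F(v)}\,dv+\frac{e^{-F(V)}}m\right)\ge e^{-\epsilon y_m}\int_0^\infty e^{-F(v)}\,dv=e^{-\epsilon y_m}\,\sG.\]

It remains to ensure that $c_{\max}\le\lambda\cdot\OPT$. We can compute $\GRD$ in polynomial time. If $\GRD<e^{-\epsilon y_m}\sG$, we answer Yes. Otherwise, \eqref{eq:upper} and Lemma~\ref{lem:grid} give
\[Dm\cdot\OPT\ge\frac{e^{-\epsilon y_m}(1+\beta A)/\gamma-1}\beta.\]
Take $m$ large and then $\epsilon$ small. The right side approaches $A=D/\lambda'$, so $c_{\max}=1/m\le\lambda\cdot\OPT$. Our bound on the gap between the two cases approaches $\beta+1/A\ge\rho(\lambda)-(\lambda-\lambda')$. Taking $\lambda'$ close to $\lambda$ completes the proof of Theorem~\ref{thm:curve}.

\subsection{Other Hard Instances}

\paragraph{Proof of Theorem~\ref{thm:spread}(b).} Let
\[\Lambda=1+\ln Q,\qquad k=\lceil\log_2(4\Lambda)\rceil\ge2,\qquad n=8k^2\lceil\Lambda\rceil,\qquad p=2^{-1/n}.\]
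Start from the diagram instance with $m=k-1$ and all rows of length $n$. Put $\alpha=1/(1-p^k)$ and $g=c_d-\alpha$. On this instance greedy costs $\alpha+g/2$, and the column policy costs $\alpha+2^{-k}g$. Since $p^{k-1}\ge1/2$ and $1-p<1/n$,
\[g=\frac{p^{k-1}(1-p)}{(1-p^{k-1})(1-p^k)}\ge\frac{p^{k-1}}{k^2(1-p)}>\frac n{2k^2}\ge4\Lambda.\]
Since $1-2^{-v}\ge v/2$ on $[0,1]$, the largest cost is $c_d\le2n/(k-1)\le32k\lceil\Lambda\rceil$.

Now add $J=\lfloor\ln Q/\ln(p^{-k})\rfloor$ deterministic unit-cost items. The residual is $0$ once a diagram item has outcome $1$. Until then it is $Qp^{kj}\ge1$, where $j$ is the number of deterministic items selected. This utility is monotone and coverable. At residual $R$, a deterministic item has benefit $R(1-p^k)$, and a diagram item has $R$ times its former benefit. Both are nonincreasing, so the utility is adaptive submodular.

Greedy may select all $J$ deterministic items first, and then proceed as before. The column policy ignores these items. As $\ln(p^{-k})\le1/(\alpha-1)$, we have $J\ge(\alpha-1)\ln Q-1$. Therefore
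\[\GRD-\Lambda\cdot\OPT\ \ge\ (\alpha-1)\ln Q-1+\alpha+\frac g2-\Lambda\alpha-\Lambda2^{-k}g\ \ge\ \frac g4-\Lambda\ >\ 0.\]

\paragraph{The lower bound in Theorem~\ref{thm:small}.} Let $b=\frac12\ln Q$ and $r=\lfloor b/\kappa\rfloor$, so that $r\to\infty$. The utility counts the covered elements of a set of size $Q$. The items are independent and of three types.
\begin{itemize}
\item Each element has a singleton item, of cost $\kappa$, that always covers it.
\item There are $n$ unit-cost items that cover everything with probability $1/b$, and nothing otherwise.
\item There are $n$ unit-cost items that cover each element independently with probability $1/b$.
\end{itemize}
At residual $R$, every item of the last two types has benefit $R/b$. A singleton has benefit $1$ until its element is covered, and $0$ afterwards. So this is an instance of \asc. For each $Q$ we let $n\to\infty$. Using the second type, with singletons as a fallback, gives $\OPT\le b$ in the limit.

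Greedy may use the third type while $R>r$, and then finish with singletons. To find its cost, give each element an independent exponential clock of rate $\nu=-\ln(1-1/b)$. The element is first covered by the $i$th item if its clock rings in $(i-1,i]$. The time at which $r$ clocks remain has mean $(H_Q-H_r)/\nu$, where $H_i$ is the $i$th harmonic number. Each of these $r$ clocks survives to the next integer time with probability at least $1-1/b$. So, in the limit,
\[\GRD\ge(H_Q-H_r)/\nu+\kappa r(1-1/b).\]
We have $1/\nu=b-\frac12-O(1/b)$, $H_Q-H_r=\ln(\kappa Q/b)+o(1)$ and $\kappa r=(1-o(1))b$. Using $\ln(\kappa Q/b)\le2b$,
\[\frac\GRD\OPT\ge\left(1-\frac1{2b}\right)\ln\frac{\kappa Q}b+1-o(1)\ge\ln\frac{2\kappa Q}{\ln Q}-o(1).\]

\section{Matching Upper Bounds}\label{sec:upper}
For $\psi$ with $R(\psi)>0$, define the \emph{price} $\theta(\psi)=\min_{a\notin\dom(\psi)}c_a/\Delta(a|\psi)$. Greedy selects an item that attains this minimum. The first lemma says that every instance contains items that play the role of the dummy.

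\begin{lemma}\label{lem:dummy}
If $R(\psi)>0$, then some item has $\Delta(a|\psi)\ge1$. Hence $\theta(\psi)\le c_{\max}$.
\end{lemma}
\begin{proof}
Let $\psi'$ be a maximal extension of $\psi$ with $R(\psi')>0$. By coverability, there is an item $a\notin\dom(\psi')$. By maximality, every possible outcome of $a$ brings the residual to zero. So $\Delta(a|\psi)\ge\Delta(a|\psi')=R(\psi')\ge1$.
\end{proof}

Let $\Sigma_i$ be the observations of the optimal policy $\sigma$ after $i$ selections, and let $t_i$ be their total cost. Both are functions of $\Phi$ that stay constant once $\sigma$ stops, and $t_{i+1}$ is determined by $\Sigma_i$. Let $M(\psi)=\E[t_{|E|}\mid\psi]$ be the conditional expected cost of running $\sigma$ from the start.

\begin{lemma}\label{lem:replay}
Let $R(\psi)>0$, condition on $\psi$, and put $R_i=R(\psi\cup\Sigma_i)$. Then $R_{|E|}=0$ and
\[\E[R_{i+1}\mid\psi,\Sigma_i]\ge R_i-\frac{t_{i+1}-t_i}{\theta(\psi)}.\]
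Consequently, $\theta(\psi)R(\psi)\le M(\psi)$.
\end{lemma}
\begin{proof}
Monotonicity gives $R_{|E|}=0$. If $\sigma$ has stopped, or if its next item $a$ lies in $\dom(\psi)$, the residual does not change. Otherwise its expected decrease is $\Delta(a|\psi\cup\Sigma_i)\le\Delta(a|\psi)\le c_a/\theta(\psi)$. Summing over $i$ gives the last claim.
\end{proof}

\subsection{Goal Value One}\label{sec:one}
We prove \eqref{eq:upper}, using the functions $h$, $S$ and $u$ of Section~\ref{sec:shape}. Scale the costs so that $c_{\max}=D$. We must show that $\GRD\le1+\beta\cdot\OPT$.

The cost of the greedy item at $\psi$ is $\theta(\psi)$ times the conditional probability that it completes the cover. So $\GRD$ is the expected price of the last greedy step. Let $q(s)$ be the probability that greedy reaches a partial realization of price greater than $s$. By Lemma~\ref{lem:dummy},
\begin{equation}\label{eq:q}
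\GRD\le1+\int_1^Dq(s)\,ds.
\end{equation}

\paragraph{Charging to the optimal policy.} For $1<s<D$ and $0\le t\le t'$, define
\[w_s(t)=e^{t/s}\cdot\mathbf 1[t<s\,u(s)],\qquad B_s(t,t')=w_s(t)-w_s(t')\left(1-\frac{t'-t}s\right).\]
We have $B_s\ge0$, because $e^v(1-v)\le1$. Condition on $\psi$ being the first partial realization of price greater than $s$ in the greedy run. Then
\[w_s(t_i)R_i-\E[w_s(t_{i+1})R_{i+1}\mid\psi,\Sigma_i]\le B_s(t_i,t_{i+1}).\]
Indeed, this follows from Lemma~\ref{lem:replay} if $R_i=1$, and the left side is zero if $R_i=0$. Summing over $i$ gives $1\le\E[\sum_iB_s(t_i,t_{i+1})\mid\psi]$. The possible $\psi$ define disjoint events of total probability $q(s)$. Since $B_s\ge0$,
\begin{equation}\label{eq:charge}
q(s)\le\E\Big[\sum_iB_s(t_i,t_{i+1})\Big].
\end{equation}
Inequality \eqref{eq:upper} now follows from \eqref{eq:q}, \eqref{eq:charge} and the next lemma.

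\begin{lemma}
For all $0\le t\le t'$, we have $\int_1^DB_s(t,t')\,ds\le\beta(t'-t)$.
\end{lemma}
\begin{proof}
Every $t\ge0$ can be written uniquely as $t=vS(v)$ with $v\ge0$. We have $dS/dv=\beta S/h$ and $dt/dv=e^vS/h$, so $dS/dt=\beta e^{-v}$. Define
\[K(t)=\int_{S(v)}^De^{t/s}\,ds,\qquad I(t)=\int_{S(v)}^D\frac{e^{t/s}}s\,ds.\]
Then $K'(t)=-\beta+I(t)$. Since $w_s(t)\ne0$ exactly when $s>S(v)$,
\[\int_1^DB_s(t,t')\,ds=K(t)-K(t')+(t'-t)I(t')=\beta(t'-t)+\int_t^{t'}\big(I(t')-I(r)\big)\,dr.\]
It suffices to show that $I$ is nonincreasing. For $t>0$,
\[I'(t)=-\frac\beta{S(v)}+\frac{e^v-e^{t/D}}t=\frac{h(v)-e^{t/D}}t.\]
So we need $\frac{\ln h(v)}{vS(v)}\le\frac1D$ for $v>0$. The left side tends to $1/D$ as $v\to\infty$. Its derivative has the sign of $v(e^v-\beta)-e^v\ln h(v)$. This is nonnegative, because $\ln h(v)=v+\ln(1-\beta ve^{-v})\le v-\beta ve^{-v}$.
\end{proof}

\subsection{General Goal Values}

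\begin{lemma}\label{lem:general}
If all costs lie in $[1,\kappa]$, then $\OPT\le\kappa Q$ and
\[\GRD\le\OPT+\left(\OPT-\tfrac12\right)\ln\frac{\kappa Q-\frac12}{\OPT-\frac12}.\]
\end{lemma}
\begin{proof}
At the current partial realization $\psi$ of greedy, write $W=\kappa R(\psi)$ and $M=M(\psi)\ge1$. Note that $M$ is a martingale along the greedy run. We maintain a multiplier $z\in(0,1]$ and the nonnegative potential
\[P=zW+\left(M-\tfrac12\right)\ln\frac1z+\frac{1-z}2.\]
Suppose that greedy now selects an item of cost $c$. Primes denote values after this step, and expectations are conditioned on $\psi$. By Lemmas~\ref{lem:dummy} and~\ref{lem:replay},
\begin{equation}\label{eq:drift}
\E[W']=W-\frac{\kappa c}{\theta(\psi)}\le W-c\cdot\max\{1,W/M\}.
\end{equation}
We choose $z'$ before seeing the outcome, and show that $\E[P']\le P-c$.
\begin{enumerate}
\item If $z<1-c/M$, set $z'=z/(1-c/M)$. By \eqref{eq:drift}, $\E[z'W']\le zW$. The last term of $P$ decreases. The middle term decreases in expectation by
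\[\left(M-\tfrac12\right)\ln\frac M{M-c}\ge\left(M-\tfrac12\right)\frac c{M-c/2}\ge c,\]
where we used the convexity of $1/v$ and then $c\ge1$.
\item Otherwise $0\le1-z\le c/M$, and we set $z'=1$. By \eqref{eq:drift},
\[\E[P']+c\le W-\frac cM\max\{W-M,0\}\le W-(1-z)(W-M)=zW+(1-z)M.\]
This is at most $P$, because $1-z\le\ln(1/z)$.
\end{enumerate}
So $\GRD$ is at most the initial potential. That is, for every $z\in(0,1]$,
\[\GRD\le\tfrac12+z\left(\kappa Q-\tfrac12\right)+\left(\OPT-\tfrac12\right)\ln\frac1z.\]
Taking $z=1$ gives $\OPT\le\GRD\le\kappa Q$. We may then take $z=(\OPT-\frac12)/(\kappa Q-\frac12)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:spread}(a).} For fixed $g\ge0$, the function $v\ln(1+g/v)$ is nondecreasing in $v>0$. With $g=\kappa Q-\OPT$, Lemma~\ref{lem:general} gives $\GRD\le\OPT\cdot(1+\ln(\kappa Q/\OPT))$. As $\OPT\ge1$, this settles the case $\kappa=1$.

Next, define $\omega>0$ by $\omega e^{\omega+1}=2\kappa Q$, and put $b=2\cdot\OPT-1$. Then
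\[b\ln\frac{2\kappa Q}b=b\left(\omega+1+\ln\frac\omega b\right)\le(b+1)\,\omega.\]
So Lemma~\ref{lem:general} yields
\begin{equation}\label{eq:omega}
\frac\GRD\OPT\le1+\frac b{b+1}\ln\frac{2\kappa Q}b\le1+\omega.
\end{equation}
If $\kappa\le\frac e2\ln Q$, then $\omega e^\omega\le Q\ln Q$, and hence $\omega\le\ln Q$.

\paragraph{The upper bound in Theorem~\ref{thm:small}.} By definition, $1+\omega=\ln(2\kappa Q)-\ln\omega$. When $\kappa=o(\ln Q)$, we have $\omega\sim\ln Q$. So the bound in \eqref{eq:omega} is $\ln Q-\ln\ln Q+\ln(2\kappa)+o(1)$, which completes the proof.

\begin{thebibliography}{EKM21}

\bibitem[ACN22]{ACN22} H.~Al-Thani, Y.~Cui and V.~Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022. See also the journal article of the same title, \emph{Math. Oper. Res.}, doi:10.1287/moor.2024.0548.

\bibitem[Chv79]{Chv79} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.}, 4(3):233--235, 1979.

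\bibitem[EKM21]{EKM21} H.~Esfandiari, A.~Karbasi and V.~Mirrokni. Adaptivity in adaptive submodularity. In \emph{COLT}, pages 1823--1846, 2021.

\bibitem[Fei98]{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4):634--652, 1998.

\bibitem[FLT04]{FLT04} U.~Feige, L.~Lov\'asz and P.~Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40(4):219--234, 2004.

\bibitem[GK11]{GK11} D.~Golovin and A.~Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{J. Artif. Intell. Res.}, 42:427--486, 2011.

\bibitem[GK17]{GK17} D.~Golovin and A.~Krause. Revised version of \cite{GK11}. arXiv:1003.3967, 2017.

\bibitem[HN24]{HN24} B.~Harris and V.~Nagarajan. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995, 2024.

\bibitem[HKP21]{HKP21} L.~Hellerstein, D.~Kletenik and S.~Parthasarathy. A tight bound for stochastic submodular cover. \emph{J. Artif. Intell. Res.}, 71:347--370, 2021.

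\bibitem[Joh74]{Joh74} D.~S. Johnson. Approximation algorithms for combinatorial problems. \emph{J. Comput. Syst. Sci.}, 9(3):256--278, 1974.

\bibitem[NS17]{NS17} F.~Nan and V.~Saligrama. Comments on the proof of adaptive submodular function minimization. arXiv:1705.03771, 2017.

\bibitem[Sla97]{Sla97} P.~Slav\'{\i}k. A tight analysis of the greedy algorithm for set cover. \emph{J. Algorithms}, 25(2):237--254, 1997.

\bibitem[Wol82]{Wol82} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2(4):385--393, 1982.

\end{thebibliography}
\end{document}
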